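\documentclass[a4paper,11pt,fleqn]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand*{\defeq}{\coloneqq}
\newcommand*{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand*{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand*{\Pair}{\mathtt{Pair}}
\newcommand*{\Phase}{\mathtt{Phase}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Sum}{sum}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{How Many Open Bins Does the Harmonic Bound Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lee and Lee showed that an online bin-packing algorithm with a bounded number of open bins
cannot have an asymptotic approximation ratio below $T_\infty \approx 1.69103$.
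Their algorithm approaches this value as the number of open bins grows.
We find the exact number of open bins that a deterministic algorithm needs to attain it.
This number is four: we give an algorithm with four open bins that uses at most
$T_\infty\opt + 3$ bins, and we prove that with three open bins
the ratio exceeds $T_\infty$ by at least a (very small) absolute constant.
Three open bins are nevertheless enough for the ratio $61/36 < 1.7$.
If items in open bins may be repacked, the exact number is two.
\end{abstract}

\setlength{\parskip}{0.6em}
\setlength{\parindent}{0pt}

\section{Introduction}

In online bin-packing, items arrive one at a time, and each must be put into a bin of
size 1 before the next one is seen. In the bounded-space version of the problem,
only $k$ bins may be open at once, and a closed bin never receives another item.
An algorithm is then judged by two numbers: $k$, and its asymptotic approximation ratio (AAR).
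See \cite{sgall} for a survey.

Lee and Lee \cite{leelee} proved that for every $k$, the AAR is at least
$T_\infty \approx 1.69103$. They bounded the AAR of their own algorithm
by the max-knapsack-profit $T_k$ of the harmonic function.
Sharma \cite{sharma} gives a closed form for this quantity
for a family of harmonic functions, and studies its convergence to $T_\infty$.
The limit is never reached: $T_k > T_\infty$ for every $k$.

Later work reduced the space needed to get close to $T_\infty$.
Woeginger \cite{woeginger} matched the guarantee of Lee and Lee's $k$-bin algorithm using
$O(\log\log k)$ open bins. His algorithm gets below $17/10$ with six open bins.
Csirik and Johnson \cite{csirik-johnson} obtained an AAR of $17/10$ with only two open bins,
and we know of no better published bound for three, four or five.
None of these algorithms attains $T_\infty$.
Galambos and Woeginger \cite{galambos-woeginger} did attain it, with three open bins,
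in a stronger model where the items in open bins may be repacked
(see \cite{epstein-kleiman} for an extension to larger bins).

We determine how many open bins are needed to attain $T_\infty$ in both models.
For deterministic algorithms, the answer is four without repacking and two with repacking.

The harmonic algorithm sorts items into many classes and keeps a bin open for each.
Our algorithm uses just two classes, each a union of infinitely many intervals,
and keeps two bins open for each.
The matching lower bound needs a different kind of input from Lee and Lee's.
Their input is sorted by size, and on inputs sorted in decreasing order,
one open bin already achieves $T_\infty$ \cite{baker-coffman}.
We use an adversary that moves back and forth between two scales of item sizes,
and that switches at the moments when switching costs the algorithm space.

\subsection{Preliminaries}

We identify an item with its size, which lies in $(0,1]$.
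For a finite sequence or multiset $X$ of items and a function $f$, we write
$\Sum(X) \defeq \sum_{x \in X} x$ and $f(X) \defeq \sum_{x \in X} f(x)$.
Let $\opt(I)$ be the least number of bins that can hold the items $I$.
The AAR of an algorithm that uses $\mathcal{A}(I)$ bins on input $I$ is
\[ \lim_{m \to \infty}\; \sup\left\{ \frac{\mathcal{A}(I)}{\opt(I)} : \opt(I) \ge m \right\}. \]

\begin{definition}
An online algorithm \emph{has $k$ open bins} if it works as follows.
On seeing an item, it may close bins and open new ones, and it must put the item into an open bin.
At no moment are more than $k$ bins open, and a closed bin is never changed.
An algorithm \emph{with repacking} may also, at any moment,
redistribute the items of its open bins among its open bins.
Unless we say otherwise, repacking is not allowed.
\end{definition}

As in \cite{sharma}, the \emph{max-knapsack-profit} of $f$ is the supremum of $f(X)$
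subject to $\Sum(X) \le 1$. If it is at most $T$, then $f(I) \le T\opt(I)$ for all $I$.

The \emph{harmonic numbers} $1, 2, 6, 42, 1806, \ldots$ are given by $r_1 \defeq 1$ and
$r_{j+1} \defeq r_j(r_j+1)$. Let $S_i \defeq \sum_{j=1}^i 1/r_j$.
Then $T_\infty = \lim_{i \to \infty} S_i$. For all $i \ge 1$,
\begin{equation}
\label{eqn:series}
\sum_{j=1}^i \frac{1}{r_j+1} = 1 - \frac{1}{r_{i+1}}
\qquad\textrm{and}\qquad
T_\infty - S_i \le \frac{1}{r_{i+1}-1} \le \frac{1}{r_i^2}.
\end{equation}
The first sum telescopes, since $1/(r_j+1) = 1/r_j - 1/r_{j+1}$.
The second bound is a comparison with a geometric series of ratio $1/r_{i+1}$.

\subsection{Formal Statement of Results}

The following two theorems together form our main result.

\begin{theorem}
\label{thm:four}
There is a deterministic online algorithm with four open bins
that packs every input $I$ into at most $T_\infty\opt(I) + 3$ bins.
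\end{theorem}

\begin{theorem}
\label{thm:lower}
Every deterministic online algorithm with three open bins and no repacking
has an AAR of at least $T_\infty + 10^{-47}$.
\end{theorem}

We have not tried to optimize the constant $10^{-47}$,
and we do not determine the best AAR for three open bins.
We do show that it is below $17/10$.

\begin{theorem}
\label{thm:three}
There is a deterministic online algorithm with three open bins
that packs every input $I$ into at most $\frac{61}{36}\opt(I) + 2$ bins.
\end{theorem}

Finally, we settle the same question for the model of Galambos and Woeginger.

\begin{theorem}
\label{thm:repack}
There is a deterministic polynomial-time online algorithm with two open bins and repacking
that packs every input $I$ into at most $T_\infty\opt(I) + 2$ bins.
With one open bin, the AAR is at least 2, even with repacking.
\end{theorem}

\section{A Weighting Function}

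For $i \ge 1$, we say that $x$ has \emph{level} $i$ if $x \in (1/r_{i+1}, 1/r_i]$.
Split level $i$ into the intervals
\[ A_i \defeq \left(\frac{1}{r_i+1}, \frac{1}{r_i}\right]
\qquad\textrm{and}\qquad
B_i \defeq \left(\frac{1}{r_{i+1}}, \frac{1}{r_i+1}\right]. \]
So $A_1 = (1/2, 1]$, $B_1$ is empty, $A_2 = (1/3, 1/2]$ and $B_2 = (1/6, 1/3]$.
Define the \emph{bonus} $e(x)$ and the \emph{weight} $w(x)$ by
\[ e(x) \defeq \begin{cases}
1/r_{i+1} & x \in A_i,\; i \ge 1
\\ 2x/7 + 1/42 & x \in B_2
\\ x/(r_i+1) & x \in B_i,\; i \ge 3
\end{cases}
\qquad\qquad w(x) \defeq x + e(x). \]
Outside $B_2$, this is the weighting function of Galambos and Woeginger
\cite{galambos-woeginger}; functions of this kind go back to Baker and Coffman
\cite{baker-coffman}. On $B_2$ we need a slightly larger value than theirs.

\begin{lemma}
\label{lem:bonus}
Let $i \ge 2$, $r \defeq r_i$ and $t \defeq r+1$.
\begin{enumerate}[label=(\alph*),nosep]
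\item If $x$ has level $i$, then $x/t \le e(x) \le x/r$.
\item If $1/r < x \le 1/2$, then $e(x) \ge 2x/t + 1/(rt)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $A_i$, we have $e(x) = 1/(rt)$ and $1/t < x \le 1/r$.
On $B_i$ for $i \ge 3$, we have $e(x) = x/t$.
For $B_2$, note that $x/3 \le 2x/7 + 1/42 \le x/2$ whenever $1/9 \le x \le 1/2$.

(b) For $i = 2$ there is no such $x$.
For $i = 3$, equality holds on $B_2$, and on $A_2$ we have $e(x) = 1/6 \ge 2x/7 + 1/42$.
For $i \ge 4$, the level of $x$ is between $2$ and $i-1$, and $t > 3(r_{i-1}+1)$. So by (a),
\[ e(x) \ge \frac{x}{r_{i-1}+1} > \frac{3x}{t} > \frac{2x}{t} + \frac{1}{rt}. \qedhere \]
\end{proof}

\begin{lemma}
\label{lem:knapsack}
The max-knapsack-profit of $w$ is at most $T_\infty$.
\end{lemma}
\begin{proof}
Let $\Sum(X) \le 1$. It suffices to show that $e(X) \le T_\infty - 1$.
Let $i$ be the smallest index such that $X$ has no item in $A_i$.
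Remove from $X$ one item in each of $A_1, \ldots, A_{i-1}$, and let $Y$ be the rest.
The removed items have total bonus $S_i - 1$, so we must show that $e(Y) \le T_\infty - S_i$.
By \eqref{eqn:series}, $\Sum(Y) \le 1/r_i$, and this is strict if $i \ge 2$.
Hence each item of $Y$ is in $B_i$ or has level more than $i$.

\textbf{Case 1}: $i \ne 2$.\\
By Lemma~\ref{lem:bonus}(a), an item $x$ of level more than $i$ has
$e(x) \le x/r_{i+1} \le x/(r_i+1)$. An item $x \in B_i$ has $e(x) = x/(r_i+1)$.
So $e(Y) \le 1/r_{i+1} < T_\infty - S_i$.

\textbf{Case 2}: $i = 2$.\\
Since $\Sum(Y) < 1/2$, at most two items of $Y$ are in $B_2$.
The others satisfy $e(x) \le x/6 \le 2x/7$. So
\[ e(Y) \le \frac{1}{7} + \frac{2}{42} = \frac{1}{6} + \frac{1}{42} < T_\infty - S_2. \qedhere \]
\end{proof}

\section{Reduction to an Inequality}

Both of our algorithms without repacking are built from a subroutine $\Pair$ that has two open bins,
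called the \emph{reserve} bin and the \emph{current} bin.
Let $h$ be the free space in the current bin.
$\Pair$ also maintains a number $g$, which is at most the free space in the reserve bin.
Initially there is no reserve bin, $g = 0$, and the current bin is empty.
An item $x$ is handled by the first of these rules that applies:
\begin{enumerate}[nosep]
\item If $x > 1/2$, close the reserve bin (if any) and put $x$ into a new reserve bin.
    Set $g \gets \min(g, 1-x)$.
\item If $x \le g$, put $x$ into the reserve bin. Set $g \gets g - x$.
\item If $x \le h$, put $x$ into the current bin.
\item If $g \ge h$, close the current bin. If $g < h$, close the reserve bin (if any),
    make the current bin the reserve bin, and set $g \gets h$.
    In both cases, put $x$ into a new current bin.
\end{enumerate}
Only rule 4 can increase $g$, and it leaves $g < x \le 1/2$. So $g < 1/2$ at all times.

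Rules 2 to 4 pack by First Fit and close the fuller bin, a combination
studied by Csirik and Johnson \cite{csirik-johnson}.
We will see that $\Pair$ can do better than $17/10$ when its input comes from a suitable set of sizes.
The next definition says what is needed from that set.

\begin{definition}
A \emph{block} over $U \subseteq (0, 1/2]$ consists of entries $x_0, \ldots, x_n \in U$
and a number $u \ge 0$ such that
\[ x_j > u \textrm{ for all } j, \qquad
\sum_{j=0}^{n-1} x_j \le 1 - u, \qquad \sum_{j=0}^{n} x_j > 1. \]
We call $x_0$ and $x_n$ its \emph{ends}, and the other entries \emph{interior}.
For a function $f \ge 0$, let
\[ \score(f) \defeq \frac{f(x_0)}{2} + \sum_{j=1}^{n-1} f(x_j) + \frac{f(x_n)}{2}. \]
We say that $f$ \emph{covers} $U$ if $\score(f) \ge u$ for every block over $U$.
\end{definition}

\begin{lemma}
\label{lem:pair}
Suppose $f \ge 0$ covers $U$ and $f(x) \ge 1/2$ for all $x > 1/2$.
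If all items of $I$ lie in $U \cup (1/2, 1]$,
then $\Pair$ packs $I$ into at most $\Sum(I) + f(I) + 3/2$ bins.
\end{lemma}
\begin{proof}
Let $N$ be the number of bins opened so far, including the first current bin.
Let $\Psi \defeq N - g - h$. Initially $\Psi = 0$, and we always have $N \le \Psi + 3/2$.
Below, $g$ and $h$ denote the values just before $x$ is packed.

Rule 1 increases $\Psi$ by $1 + g - \min(g, 1-x) = \max(1, g+x) \le x + 1/2 \le x + f(x)$.
Rules 2 and 3 increase it by $x$. Rule 4 increases it by
\[ 1 + g + h - \max(g,h) - (1-x) = x + \min(g, h). \]
It remains to show that the sum of $\min(g,h)$ over all uses of rule 4
is at most the sum of $f(x)$ over all items $x \le 1/2$.

Consider one use of rule 4. Let $x_0, \ldots, x_{n-1}$ be the items in the current bin
in order of arrival, let $x_n \defeq x$, and let $u \defeq \min(g,h)$.
Each $x_j$ with $j < n$ exceeded the value that $g$ had just after $x_j$ was packed,
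and $g$ has not increased since. Also $x_n > \max(g,h)$ and $x_0 + \cdots + x_{n-1} = 1-h$.
So this is a block over $U$, and $u \le \score(f)$.

An item that is interior to one of these blocks appears in no other.
Any other item is the last entry of at most one block and the first entry of at most one block.
So each item $x \le 1/2$ contributes at most $f(x)$ to the sum of all the scores.
\end{proof}

\section{Upper Bounds}

\subsection{Four Open Bins}

Let $A \defeq \bigcup_{i \ge 2} A_i$ and $B \defeq \bigcup_{i \ge 2} B_i$.
These two sets partition $(0, 1/2]$.

\begin{lemma}
\label{lem:cover}
The bonus function $e$ covers $A$, and it covers $B$.
\end{lemma}
\begin{proof}
Take a block over $A$ or over $B$. Let $i$ be the level of its smallest entry,
and let $r \defeq r_i$ and $t \defeq r+1$.
Call an entry \emph{small} if it has level $i$, and \emph{big} otherwise.

\textbf{Case 1}: the block is over $A$.\\
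Small entries have bonus $1/(rt)$, big entries have bonus at least $1/r$, and $u < 1/r$.

Suppose no entry is big. The entries are at most $1/r$ and sum to more than 1, so $n \ge r$.
Each of them exceeds $1/t$, so
\[ u \le 1 - \sum_{j=0}^{n-1} x_j < 1 - \frac{r}{t} = \frac{1}{t} \le \frac{n}{rt} = \score(e). \]
If an interior entry is big, or both ends are big, then $\score(e) \ge 1/r > u$.

Otherwise one end is big and the other $n$ entries are small.
The small entries sum to more than $1/2$ and $r$ is even, so $n \ge r/2 + 1$. Therefore,
\[ \score(e) \ge \frac{1}{2r} + \left(n - \frac12\right)\frac{1}{rt}
\ge \frac{1}{2r} + \frac{r+1}{2rt} = \frac{1}{r} > u. \]

\textbf{Case 2}: the block is over $B$.\\
Small entries are at most $1/t$, so $u < 1/t$.
If no entry is big, then $n \ge t$, and Lemma~\ref{lem:bonus}(a) gives $\score(e) \ge nu/t \ge u$.

Now suppose some entry is big. By Lemma~\ref{lem:bonus},
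an entry $x$ contributes at least $x/t + d$ to $\score(e)$, where $d$ is given by this table:
\begin{center}
\begin{tabular}{|c|c|c|}
\hline & interior & end \\
\hline small & $0$ & $-1/(2t^2)$ \\
\hline big & $1/(rt)$ & $1/(2rt)$ \\
\hline
\end{tabular}
\end{center}
A big interior entry makes up for both ends, and a big end makes up for the other end.
So the values of $d$ have a non-negative sum, and
$\score(e) \ge (x_0 + \cdots + x_n)/t > 1/t > u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Run two copies of $\Pair$. Give the items in $A \cup (1/2, 1]$ to the first copy
and the items in $B$ to the second.
By Lemmas~\ref{lem:pair} and \ref{lem:cover}, they use at most $w(I) + 3$ bins in total.
By Lemma~\ref{lem:knapsack}, $w(I) \le T_\infty\opt(I)$.
\end{proof}

\subsection{Three Open Bins}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Use one open bin to pack the items in $(1/3, 1/2]$ two to a bin,
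and give all other items to $\Pair$. Let
\[ f(x) \defeq \begin{cases}
x/6 & x \in (0, 1/6]
\\ 1/12 & x \in (1/6, 1/3]
\\ 1/6 & x \in (1/3, 1/2]
\\ 1/2 & x \in (1/2, 1]
\end{cases} \]
We first show that $f$ covers $(0, 1/3]$. Take a block over this set; it has $n \ge 3$.

\textbf{Case 1}: $u \ge 1/6$.\\
All entries are in $(1/6, 1/3]$, so $\score(f) = n/12 \ge 1/4$.
Also $3u < x_0 + x_1 + x_2 \le 1-u$, so $u < 1/4$.

\textbf{Case 2}: $u < 1/6$.\\
Let $k_j \defeq \ceil{6x_j} \in \{1, 2\}$. Then $\sum_j k_j \ge 7$ and $f(x_j) \ge (2k_j-1)u/6$.
So an interior entry contributes at least $k_ju/6$ to the score,
and an end contributes at least $(k_j - 1/2)u/6$. Hence $\score(f) \ge (7-1)u/6 = u$.

Each item in $(1/3, 1/2]$ has $x + f(x) > 1/2$, and $m$ such items use at most $m/2 + 1/2$ bins.
With Lemma~\ref{lem:pair}, this shows that the algorithm uses at most $\Sum(I) + f(I) + 2$ bins.

It remains to show that $f(X) \le 25/36$ when $\Sum(X) \le 1$.
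If no item of $X$ exceeds $1/2$, then $f(X) \le \Sum(X)/2 \le 1/2$.
Otherwise the remaining items sum to less than $1/2$.
Let $b$ be the number of items in $(1/6, 1/3]$ plus twice the number of items in $(1/3, 1/2]$.
These items have total size at least $b/6$, so $b \le 2$ and
\[ f(X) \le \frac12 + \frac{b}{12} + \frac16\left(\frac12 - \frac{b}{6}\right)
= \frac{7}{12} + \frac{b}{18} \le \frac{25}{36}. \qedhere \]
\end{proof}

\section{Lower Bound}

The idea behind Theorem~\ref{thm:lower} is this.
To attain $T_\infty$, an algorithm must sometimes keep items slightly below $1/(r_i+1)$
apart from items slightly above it, and this ties up two open bins.
We make the algorithm do so at level 6, and we wait until both of these bins
are just too full to accept an item of size about $1/(r_5+1)$.
Then we make it do the same at level 5. To get two usable bins,
it has to give up more space than it can recover when we return to level 6.
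Perturbed unit fractions are a classical tool for such inputs \cite{johnson},
and the last step of our construction uses batches of equal items, as in \cite{leelee}.

Fix a deterministic algorithm with three open bins.
By postponing its actions, we can assume that it opens a bin only to put the current item into it,
and that it closes a bin only when a fourth bin would otherwise be open.

\subsection{The Adversary}

Throughout this section, let
\[ r \defeq r_5 = 1806, \quad p \defeq r+1, \quad R \defeq r_6 = rp = 3263442, \quad q \defeq R+1,
\quad \delta \defeq \frac{1}{2q\,r_{10}}. \]
The adversary uses the items in Table~\ref{table:items}.
The nominal sizes and the charges are used only for accounting.
A $p$-item has charge $1/R$.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline item & size & nominal size & charge \\
\hline light $t$-item & $1/t - \delta$ & $1/t$ & $1/(t(t-1))$ \\
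\hline heavy $t$-item & $1/t + t\delta$ & $1/t$ & $1/(t(t-1))$ \\
\hline spoiler & $4/(3p)$ or $5/(3p)$ & its size & $300/R$ \\
\hline
\end{tabular}
\caption{The adversary's items, where $t \in \{p, q\}$.}
\label{table:items}
\end{table}

The \emph{slack} of a bin is 1 minus the total nominal size of its items.
Every item exceeds $1/(q+1)$, so a bin has at most $q$ items,
and its slack is at least $-q\delta > -1/(3pq)$.
The slack is also a multiple of $1/(3pq)$. Hence \emph{slack is never negative}.
In particular, a bin holds at most $t$ $t$-items.

\begin{definition}
Let $t \in \{p, q\}$ and $1 \le m \le t-1$. The procedure $\Phase(t, m)$ is as follows.
Call a bin \emph{fresh} if it was opened during this phase,
and \emph{marked} if it is fresh, is open, and has exactly $m$ items.
As long as fewer than two bins are marked, release a $t$-item:
a heavy one if some marked bin contains only light items, and a light one otherwise.

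If the algorithm closes a fresh bin with fewer than $m$ items during the phase,
we call this a \emph{premature closing}.
\end{definition}

A phase need not end. If it does, it ends with exactly two marked bins.

For real $s$, let $\res(s) \in [0, 1/p)$ be the remainder of $s$ modulo $1/p$.
The two spoiler sizes differ by $1/(3p)$. So for each $s$,
at least one spoiler size $a$ has $\res(s-a) \ge 1/(3p)$.
For $s = 1$, both sizes have this property.

The adversary repeats the following \emph{round}, and stops as soon as it has released $n$ items.
\begin{enumerate}[nosep]
\item Run $\Phase(q, q-r)$. Let $X$ and $Y$ be the two marked bins at its end.
\item Release a spoiler. If a third bin is open and has slack $s$,
    choose the spoiler's size $a$ so that $\res(s-a) \ge 1/(3p)$. Otherwise choose either size.
\item If $X$ and $Y$ are both still open, run $\Phase(p, 1)$.
\end{enumerate}
Let $n_1$ be the number of light items, $n_2$ the number of premature closings,
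and $n_3$ the number of completed rounds.

\begin{lemma}
\label{lem:fresh}
During $\Phase(t,m)$, every fresh bin has at most $t-1$ items.
\end{lemma}
\begin{proof}
While a fresh open bin consists of exactly $m$ light items, only heavy items are released.
So a fresh bin without heavy items has at most $m \le t-1$ items.
Any $t$ $t$-items that include a heavy one have total size at least
$1 + t\delta - (t-1)\delta > 1$.
\end{proof}

\begin{lemma}
\label{lem:progress}
$n_1 + n_2 + n_3 \ge \floor{n/(10q)}$.
\end{lemma}
\begin{proof}
We show that among any $10q$ consecutive items, one is light,
causes a premature closing, or completes a round. Suppose not.
Then these items lie in a single round.
So some $\Phase(t,m)$ contains $4t+2$ consecutive heavy items that cause no premature closing.

Just before each of them is released, exactly one bin is marked, and it has only light items.
A heavy item cannot create such a bin, so it is the same bin $P$ every time.

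Consider the first $4t+1$ of these items. After each of them, $P$ is the only marked bin.
So during this period, any bin opened for one of them stays below $m$ items,
and hence it is not closed. Since $P$ stays open too, at most two bins are opened.
None of the items goes into $P$. So they lie in at most four bins:
two that were already open and two new ones.
But four bins hold at most $4t$ $t$-items, a contradiction.
\end{proof}

\subsection{Lower-Bounding the Wasted Space}

The \emph{balance} of a part of the input is the total slack of the bins closed during that part,
minus the total charge of the items released during that part.

\begin{lemma}
\label{lem:phase}
A run of $\Phase(t,m)$, finished or not, that has $c$ premature closings
has balance at least $c/t - 6/(t-1)$.
\end{lemma}
\begin{proof}
Suppose a fresh bin with $j$ items is closed during the phase.
By Lemma~\ref{lem:fresh}, $j \le t-1$, so its items have total charge at most $1/t$.
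Its slack is $(t-j)/t \ge 1/t$, and is at least $2/t$ if the closing is premature.

All other items of the phase lie in bins that are open at its start or at its end.
There are at most six such bins, so there are at most $6t$ such items.
Their total charge is at most $6/(t-1)$.
\end{proof}

\begin{lemma}
\label{lem:switch}
In a completed round, steps 2 and 3 together have balance at least $298/R$.
\end{lemma}
\begin{proof}
After step 1, $X$ and $Y$ each have slack $r/q$, and
\[ \frac{r-1}{R} \le \frac{r}{q} < \frac{1}{p}. \]
So neither of them can accept a spoiler or a $p$-item.

\textbf{Case 1}: $X$ or $Y$ is closed in step 2.\\
Then step 3 is skipped, and the balance is at least $(r - 1 - 300)/R > 298/R$.

\textbf{Case 2}: $X$ and $Y$ are open after step 2.\\
The third open bin is then the bin $Z$ that received the spoiler.
Whether $Z$ is new or not, its slack has remainder at least $1/(3p)$ modulo $1/p$.
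Adding $p$-items does not change this remainder, and slack is never negative.
So throughout step 3, the slack of $Z$ is at least $1/(3p) = r/(3R)$.
In particular, $Z$ receives at most $p - 1 = r$ items in step 3.
By Lemma~\ref{lem:fresh}, the same holds for each fresh bin.

We split the balance of step 3 among the bins.
A bin contributes its slack if it is closed in step 3,
and it contributes $-1/R$ for each item that it receives in step 3.
In units of $1/R$, we get these lower bounds on the contributions:
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline & $X$ or $Y$ & $Z$ & a fresh bin \\
\hline closed in step 3 & $r-1$ & $-2r/3$ & $0$ \\
\hline open at the end of step 3 & $0$ & $-r$ & $-r$ \\
\hline
\end{tabular}
\end{center}
At the end of step 3, two of the open bins are marked, and these contribute exactly $-1$ each.
\emph{At most one other bin is open}, and in each column the two rows differ by at most $r$.
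So the balance of step 3, in units of $1/R$, is at least
\[ 2(r-1) - \frac{2r}{3} - 2 - r = \frac{r}{3} - 4 = 598. \]
The balance of step 2 is at least $-300/R$.
\end{proof}

\begin{lemma}
\label{lem:balance}
The balance of all $n$ items is at least $(n_2 + n_3)/q - 1$.
\end{lemma}
\begin{proof}
Consider a round with $c$ premature closings. They all occur in step 1, because $m = 1$ in step 3.
If the round is completed, then by Lemmas~\ref{lem:phase} and \ref{lem:switch},
its balance is at least $c/q + (298-6)/R \ge (c+1)/q$.
At most one round is not completed, and by Lemma~\ref{lem:phase},
its balance is at least $c/q - 6/R - 300/R - 6/r \ge c/q - 1$.
\end{proof}

\subsection{Completing the Input}

For an integer $s \ge 2$, an \emph{$s$-filler} is an item of size $1/s + \delta/8$.
Define the \emph{value} of an $s$-filler to be $1/(s-1)$.
Define the value of each of the first $n$ items to be its nominal size plus its charge.
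So a $t$-item has value $1/(t-1)$. Let $\gamma \defeq r_7^{-3}$, and note that $\gamma < 1/q$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We pack the adversary's $n$ items offline, adding fillers to each bin as follows.
All claims about sizes and values in the first two cases follow from \eqref{eqn:series}.
\begin{itemize}
\item Each heavy $(r_i+1)$-item, where $i \in \{5,6\}$, gets its own bin.
    We add one $(r_j+1)$-filler for each $j \le 9$ other than $i$.
    The total size is at most $1 - 1/r_{10} + q\delta + \delta \le 1$.
    The total value is $S_9 \ge T_\infty - r_9^{-2} \ge T_\infty - r_7^{-8}$.
\item Each light $(r_i+1)$-item gets its own bin. Let $s \defeq r_{i+1}$.
    We add one $(r_j+1)$-filler for each $j < i$, and one $s$-filler.
    The total size is $1 - \delta + i\delta/8 \le 1$. The total value is
    \[ S_i + \frac{1}{s-1} = S_{i+1} + \frac{1}{s(s-1)}
    \ge T_\infty - \frac{1}{s^2} + \frac{1}{s(s-1)} > T_\infty + \frac{1}{s^3} \ge T_\infty + \gamma. \]
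\item Spoilers of size $4/(3p)$ are packed 32 to a bin, and those of size $5/(3p)$ are packed 25 to a bin.
    We add a 2-filler, a 3-filler and a 7-filler to each of these bins.
    They fit because $128/(3p) + 3\delta/8 < 1/42$.
    All but at most two of these bins have their full number of spoilers, and so have value at least
    \[ \frac53 + \frac{125}{3p} + \frac{25 \cdot 300}{R} > \frac53 + 0.023 + 0.002 > T_\infty. \]
\end{itemize}
Let $N \le n$ be the number of bins in this packing, and let $V$ be the total value of its items. Then
\begin{equation}
\label{eqn:value}
V \ge T_\infty(N-2) + \gamma n_1 - r_7^{-8}\,n.
\end{equation}

The input $I$ consists of the adversary's $n$ items followed by all the fillers,
with fillers of equal size released consecutively. There are at most 11 such batches.
Clearly $\opt(I) \le N$.

After the first $n$ items, the number of bins used by the algorithm equals
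the total nominal size of these items plus the total slack of all its bins.
This is at least the total value of these items plus their balance.
A bin holds at most $s-1$ $s$-fillers, and at most three bins are open when a batch starts.
So the number of bins opened during a batch is at least the value of the batch minus 3.
By \eqref{eqn:value} and Lemmas~\ref{lem:balance} and \ref{lem:progress},
\begin{align*}
\mathcal{A}(I) &\ge V + \frac{n_2+n_3}{q} - 34
\\ &\ge T_\infty N + \gamma(n_1+n_2+n_3) - r_7^{-8}\,n - 38
\\ &\ge T_\infty N + \left(\frac{\gamma}{10q} - r_7^{-8}\right)n - 39.
\end{align*}
Since $r_7 = 10650056950806$, we have $\gamma/(10q) > 2 \cdot 10^{-47}$ and $r_7^{-8} < 10^{-100}$.
As $n \ge N \ge \opt(I)$,
\[ \mathcal{A}(I) \ge (T_\infty + 10^{-47})\opt(I) - 39. \]
Finally, $\opt(I) \ge n/q$, which tends to infinity with $n$.
\end{proof}

\section{Repacking}

Call a multiset $F$ of items \emph{good} if $\Sum(F) \le 1$ and $w(F) \ge 1$.
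Galambos and Woeginger \cite{galambos-woeginger} repack their three bins by First Fit Decreasing (FFD),
which takes the items in non-increasing order and puts each into the first bin where it fits.
They close only good bins. We also start from FFD, but with two bins it may fail to produce a good bin.
We will show that either a good bin can be found in another way,
or the next bin that we close can make up for the missing weight.

Let $i \ge 2$, $r \defeq r_i$ and $t \defeq r+1$. Lemma~\ref{lem:bonus} gives
\begin{align}
\label{eqn:density} w(z) &\ge \left(1 + \frac1t\right)z
    && \textrm{for } \frac{1}{rt} < z \le \frac12,
\\ \label{eqn:extra} w(z) &\ge \left(1 + \frac1t\right)z + \frac{2}{rt}
    && \textrm{for } \frac1r < z \le \frac12.
\end{align}

\begin{lemma}
\label{lem:split}
Suppose we are given a packing of items $P$ into two bins, and $\Sum(P) > 1$.
In polynomial time, we can repack $P$ into two bins $F$ and $G$ such that one of the following holds:
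\begin{enumerate}[label=(\alph*),nosep]
\item $F$ is good.
\item For some $i \ge 2$, $G$ has at most $r_i - 1$ items, all of them lie in $B_i$,
    and $w(F) > 1 - 1/(r_i+1)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that neither of the given bins is good, since otherwise we are done.
Then no item exceeds $1/2$. Run FFD on $P$.

We claim that FFD uses only two bins. Otherwise, let $y$ be the first item that it puts into a third bin.
The items up to and including $y$ have total size more than $2(1-y) + y$.
So in one of the two given bins, the items of size at least $y$ sum to more than $1 - y/2$.
Let $r$ and $t$ correspond to the level of $y$. By \eqref{eqn:density}, that bin has weight more than
\[ \left(1 - \frac{1}{2r}\right)\left(1 + \frac1t\right) = 1 + \frac{r-2}{2rt} \ge 1, \]
which is a contradiction.

Let $F$ and $G$ be the first and second bins of FFD, and assume that $F$ is not good.
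Now let $y$ be the first item put into $G$, let $i$ be its level, and let $r \defeq r_i$ and $t \defeq r+1$.
Let $F'$ be the items that precede $y$; they are all in $F$.
Let $D \defeq F - F'$ and $s \defeq \Sum(D)$.

We have $\Sum(F') > 1 - y \ge 1 - 1/r$. If some item of $F'$ exceeded $1/r$,
then \eqref{eqn:density} and \eqref{eqn:extra} would give
\[ w(F') > \left(1 - \frac1r\right)\left(1 + \frac1t\right) + \frac{2}{rt} = 1. \]
So all items of $F'$ have level $i$, and there are at least $r$ of them.
An item in $A_i$ has weight more than $1/r$, so they are not all in $A_i$.
Hence the smallest item $y'$ of $F'$ is in $B_i$, and so is $y$.
Therefore $\Sum(F') > 1 - 1/t$, and by \eqref{eqn:density},
\[ 1 > w(F) \ge \left(1 + \frac1t\right)\Sum(F') + s > 1 - \frac{1}{t^2} + s. \]
This shows that $w(F) > 1 - 1/t^2$, that $s < 1/t^2$, and that $\Sum(F') < (1-s)t/(t+1)$.
No item $z \in G$ fits into $F$, so
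\[ y' \ge y \ge z > 1 - s - \Sum(F') > \frac{1-s}{t+1} > \frac{r}{t^2} \ge \frac{1}{rt}. \]
Thus all items of $G$ lie in $B_i$. If $|G| \le r-1$, then (b) holds.

Otherwise, let $H \defeq G$ if $|G| \ge t$, and let $H$ be $G$ together with $y'$ if $|G| = r$.
In both cases $\Sum(H) \le 1$, and $H$ has at least $t$ items, each larger than $(1-s)/(t+1)$.
By \eqref{eqn:density}, $w(H) > 1 - s$.
If $H$ is not good, then \eqref{eqn:density} gives $\Sum(H) < t/(t+1) < 1 - s$, so $H \cup D$ is good.
The items outside this good set all come from $F$, so they fit into one bin. This gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repack}]
Let $P$ be the items in the open bins when an item $x$ arrives.
If $\Sum(P) \le 1$, put $P$ into one bin and $x$ into the other.
Otherwise, repack $P$ into $F$ and $G$ using Lemma~\ref{lem:split}.

\textbf{Case 1}: (a) holds.\\
Close $F$ and put $x$ into a new bin.

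\textbf{Case 2}: (b) holds. Let $r \defeq r_i$ and $t \defeq r+1$.\\
If $x$ fits into $G$, put it there. Otherwise $x > 1/r$, because $\Sum(G) \le (r-1)/r$.
Close $F$ and put $x$ into a new bin $H$.
Move items from $G$ to $H$ until one of them does not fit; this must happen, since $\Sum(G) + x > 1$.
Then close $H$.

The item that did not fit is in $B_i$, so $\Sum(H) > 1 - 1/t$.
If $x \le 1/2$, then \eqref{eqn:density} and \eqref{eqn:extra} give
$w(H) > 1 - 1/t^2 + 2/(rt) > 1 + 1/t^2$.
If $x > 1/2$, then $w(H) > 3/2 - 1/t > 1 + 1/t^2$, because $t \ge 3$.
So $w(F) + w(H) > 2$.

At most two bins are ever open, and the closed bins have average weight at least 1.
By Lemma~\ref{lem:knapsack}, the algorithm uses at most $w(I) + 2 \le T_\infty\opt(I) + 2$ bins.

With one open bin, repacking has no effect and each bin receives consecutive items,
so the usual bad input for Next Fit applies.
Let $I$ alternate between $2n$ items of size $1/2$ and $2n$ items of size $1/(2n)$.
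No bin can receive two of the former, so at least $2n$ bins are used, while $\opt(I) = n+1$.
\end{proof}

\end{document}
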